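# RIGID CONES, NORMALITY CONSTANTS, AND CHANGES OF THE INNER PRODUCT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The normal property of a collection of convex cones is unaffected by passing to an equivalent inner product, but the normality constant is not. For closed convex cones with intersection $\{0\}$, we determine how far the inner product must be distorted to increase this constant. Fix $m\ge2$ and $0<\lambda<\mu<((m-1)^2+1)^{-1/2}$. For $m$ such cones in $\mathbb R^n$, the constant can always be raised from $\lambda$ to $\mu$ by a linear map with condition number $O(\sqrt n)$, and for some cones no smaller order will do. In every infinite-dimensional Hilbert space, and for every $0<\lambda\le1/\sqrt2$, we construct a closed generating cone $K$ such that $\{K,-K\}$ has normality constant $\lambda$ and no equivalent inner product gives a larger one. Hence the monotone renorming of normal cones has no counterpart among Hilbert norms, even up to a universal constant. Moreover, the worst-case linear rate of alternating projections between $K$ and $-K$ can be arbitrarily close to $1$ and yet not be improvable by any equivalent inner product.

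2020 *Mathematics Subject Classification.* Primary 46B40, 90C25; Secondary 46C05, 52A20, 41A65.

*Key words and phrases.* Normal property, normality constant, linear regularity, property (G), normal cone, monotone norm, preconditioning, alternating projections.

## 1. INTRODUCTION

*In short, this paper asks how much the normality constant of a collection of convex cones can be improved by changing the inner product, and at what price.*

A closed convex cone $K$ is normal in the sense of M. Krein if there is a constant $N$ with $\|x\|\le N\|x+y\|$ for all $x,y\in K$ (see [1] or [18, Chapter V, §3]). Jameson [10] extended this notion to pairs of cones, with Krein's case corresponding to $\{K,-K\}$. Bakan, Deutsch, and Li [2] carried it over to finite collections of convex sets in a Hilbert space $H$, and measured it by the **normality constant**

$$
\lambda_N(K_1,\dots,K_m):=\sup\Big\{\varepsilon\ge0\ \Big|\ \bigcap_{i=1}^m(K_i+\varepsilon B_H)\subset\Big(\bigcap_{i=1}^mK_i\Big)+B_H\Big\}.
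\tag{1.1}
$$

For closed convex cones, $1/\lambda_N$ is the best constant of linear regularity [2, Theorem 6.1]. It therefore controls the speed of projection algorithms [4, 5].

The value of (1.1) depends on the unit ball, although its positivity does not. If arbitrary equivalent norms are allowed, every normal cone has a monotone norm, that is, one with $N=1$ [1, 18]. But such a norm need not come from an inner product, and projection algorithms rely on one. For isomorphic images of the positive orthant, a suitable inner product does exist (cf. [11]). In optimization, a change of inner product is called preconditioning. It has been studied for conic linear systems and for other measures of conditioning by Epelman and Freund [8], Belloni and Freund [6], and Peña, Roshchina, and Soheili [16], among others. These works concern one cone and a linear constraint. For a cone and a subspace meeting only at $0$, a good inner product can be had at a cost independent of the dimension (see Remark 3.2).

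This suggests the following question, which we have not found in the literature. Can a small normality constant always be improved by an equivalent inner product, and how large must the distortion be? We answer it for closed convex cones with intersection $\{0\}$.

In $\mathbb R^n$ the worst-case distortion has exact order $\sqrt n$. This holds for a fixed number $m$ of cones and for every fixed increase of $\lambda_N$, however small, that stays below
$$
\mu_m:=\big((m-1)^2+1\big)^{-1/2}.
$$
Values above $\mu_m$ are in general out of reach (Theorem 4.2). In infinite dimensions, an improvement may be impossible altogether: every number in $(0,1/\sqrt2]$ is the normality constant of a pair $\{K,-K\}$ for which the given inner product is already the best one (Theorem 5.1). In particular, for each $N>1$ there is a normal generating cone whose Krein constant is at least $N$ in every equivalent Hilbert norm.

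The upper bound is obtained by linearizing the decomposition in Jameson's property (G) by random averaging. Its proof borrows the iteration scheme of Rubio de Francia [17] and a weak form of the level-1 inequality [15, §5.4]. The lower bounds use the incoherence of two orthonormal bases, an idea familiar from the work of Kashin [12] and of Donoho and Huo [7].

Here is the plan. Section 2 relates normality constants to angles. Section 3 contains the upper bounds, and Section 4 the matching lower bounds. Section 5 treats infinite-dimensional spaces, with applications to monotone norms and alternating projections.

We end this section with notation. Throughout, $H\ne\{0\}$ is a real Hilbert space with inner product $\langle x,y\rangle$, norm $\|x\|$, and closed unit ball $B_H$, and $m\geq 2$. The distance from $x$ to a set $S$ is $d(x,S)$. The polar of a convex cone $K$ is $K^\circ:=\{y\mid\langle x,y\rangle\le0\text{ for all }x\in K\}$. The cone $K$ is *pointed* if $K\cap(-K)=\{0\}$ and *generating* if $K-K=H$. For a nonzero pointed closed convex cone we put
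$$
\nu(K):=\lambda_N(K,-K).
$$
For nonzero convex cones $K_1,K_2$ we put
$$
c(K_1,K_2):=\sup\{\langle x,y\rangle\mid x\in K_1,\ y\in K_2,\ \|x\|=\|y\|=1\}.
$$

The equivalent Hilbert norms on $H$ are the norms $|z|=\|Tz\|$, where $T$ is a linear isomorphism of $H$. We write $(x,y)$ for the inner product of $|\cdot|$, and call $\kappa(T):=\|T\|\|T^{-1}\|$ its **distortion**. Computing the normality constant of $\{K_1,\dots,K_m\}$ in the norm $|\cdot|$ gives $\lambda_N(TK_1,\dots,TK_m)$. In $\mathbb R^n$, the standard basis is $e_1,\dots,e_n$, the coordinates of $x$ are $x(j)$, and $\|x\|_1:=\sum_j|x(j)|$. The Hilbert–Schmidt norm of $T$ is $\|T\|_{HS}$, and $r_+:=\max\{r,0\}$.

## 2. NORMALITY CONSTANTS AND ANGLES

This section gathers the elementary facts used later. The second statement of the first lemma is a case of the duality between normality and property (G) [10], [2, §4]. For the connection between normality and the maximal angle of a cone, see [9].

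**Lemma 2.1.** *Let $K_1,\dots,K_m$ be closed convex cones in $H$ with intersection $\{0\}$.*

(1) $\lambda_N(K_1,\dots,K_m)=\inf_{\|z\|=1}\max_i d(z,K_i)\le1$.

(2) *If $H=\mathbb R^n$ and $\lambda_N(K_1,\dots,K_m)\ge\lambda>0$, then every $y$ can be written as $y=\sum_iy_i$ with $y_i\in K_i^\circ$ and $\sum_i\|y_i\|\le\|y\|/\lambda$.*

(3) *If $m=2$ and both cones are nonzero, then $\lambda_N(K_1,K_2)^2=(1-c(K_1,K_2))/2$.*

*Proof.* (1) This follows from (1.1) and the positive homogeneity of $d(\cdot,K_i)$.

(2) The function $d(\cdot,K_i)$ is the support function of $K_i^\circ\cap B_H$. By (1), the convex hull of $\bigcup_i(K_i^\circ\cap B_H)$, which is compact, contains $\lambda B_H$.

(3) Let $\varphi:=\arccos c(K_1,K_2)$. For a unit vector $z$, let $\alpha_i$ be the infimum of the angles between $z$ and the rays of $K_i$. Then $d(z,K_i)=\sin\min\{\alpha_i,\pi/2\}$ and $\alpha_1+\alpha_2\ge\varphi$. Hence $\lambda_N\ge\sin(\varphi/2)$. If $\varphi<\pi$, the reverse inequality follows by taking $z$ on the bisector of two rays whose angle is close to $\varphi$. If $\varphi=\pi$, it follows from (1). $\square$

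In particular, for a nonzero pointed closed convex cone $K$ and $\lambda>0$,

$$
\nu(K)\ge\lambda\iff\langle x,y\rangle\ge(2\lambda^2-1)\|x\|\|y\|\quad\text{for all }x,y\in K.
\tag{2.1}
$$

Thus $\nu(K)\ge1/\sqrt2$ means that $K$ contains no obtuse angle. For smaller values, the following parameter is convenient.

**Definition 2.1.** For $M\ge1$, let $\rho(M):=(M^2-1)/(M^2+1)$. A convex cone $K$ is called **$M$-narrow** if
$$
\langle x,y\rangle\ge-\rho(M)\|x\|\|y\|\quad\text{for all }x,y\in K.
$$

An $M$-narrow cone is pointed. By (2.1), a nonzero pointed closed convex cone $K$ is $M$-narrow if and only if $\nu(K)\ge(1+M^2)^{-1/2}$. The model example is the planar wedge
$$
W_M:=\{(t,Ms)\in\mathbb R^2\mid |s|\le t\},
$$
whose angle is $2\arctan M$.

**Lemma 2.2.** *Let $M\ge1$.*

(1) *If $K$ is $M$-narrow and $u\pm z\in K$, then $\|z\|\le M\|u\|$.*

(2) *A finite or countable orthogonal sum of $M$-narrow cones is $M$-narrow.*

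(3) *Every $M$-narrow cone in $H$ is contained in a closed generating $M$-narrow cone.*

*Proof.* Write $\rho=\rho(M)$.

(1) We have
$$
\|u\|^2-\|z\|^2=\langle u+z,u-z\rangle\ge-\rho\|u+z\|\|u-z\|\ge-\rho(\|u\|^2+\|z\|^2),
$$
and $(1+\rho)/(1-\rho)=M^2$.

(2) Since $\rho\ge0$, this follows from the Cauchy–Schwarz inequality.

(3) By Zorn's lemma, the given cone lies in a maximal $M$-narrow cone $K$. The closure of $K$ is $M$-narrow, so $K$ is closed. Let $w\in-K^\circ$. For $x,y\in K$ and $a,b\ge0$,
$$
\langle x+aw,y+bw\rangle\ge\langle x,y\rangle\ge-\rho\|x\|\|y\|\ge-\rho\|x+aw\|\|y+bw\|.
$$
Hence $w\in K$ by maximality. Moreau's decomposition now gives $H=K+K^\circ\subset K-K$. $\square$

## 3. INCREASING THE NORMALITY CONSTANT

The main result of this section is that $m$ cones in $\mathbb R^n$ with intersection $\{0\}$ can be given a normality constant close to $\mu_m$ with distortion $O(\sqrt n)$.

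The difficulty is that the decomposition in Lemma 2.1(2) is not linear in $y$. We shall apply it to a random vector and keep only its mean and its linear part. For this to work, the summands must fluctuate no more than their sum does, up to a constant, in *every* direction. The first lemma arranges this.

**Lemma 3.1.** *Let $K_1,\dots,K_m$ be closed convex cones in $\mathbb R^n$ with intersection $\{0\}$, and let $\lambda_N(K_1,\dots,K_m)\ge\lambda>0$. Then there are square integrable random vectors $F_i\in K_i^\circ$ with the following properties, where*
$$
g:=\sum_iF_i,\qquad p_i:=\mathbb EF_i,\qquad q(z):=\big(\mathbb E\langle g,z\rangle^2\big)^{1/2}.
$$

(1) $\mathbb Eg=0$, *and* $\mathbb E\langle g,z\rangle^4\le3q(z)^4$ *for all $z$.*

(2) $q(z)\ge\|z\|$ *for all $z$, and* $\sum_jq(e_j)^2\le4n/3$.

(3) $\sum_i\operatorname{Var}\langle F_i,z\rangle\le4\lambda^{-2}q(z)^2$ *for all $z$.*

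(4) $p_i\in K_i^\circ$, $\sum_ip_i=0$, *and* $\sum_i\|p_i\|\le2\sqrt n/\lambda$.

*Proof.* For each $y$, fix a decomposition $y=\sum_if_i(y)$ as in Lemma 2.1(2). Let $\omega_0,\omega_1,\dots$ be independent and uniformly distributed on $\{-1,1\}^n$. Define positive semidefinite matrices $Q_k$ and random vectors $g_k$ by $Q_0:=I$ and

$$
g_k:=Q_k^{1/2}\omega_k,\qquad
\langle Q_{k+1}z,z\rangle:=\frac{\lambda^2}4\sum_{i=1}^m\mathbb E\langle f_i(g_k),z\rangle^2.
\tag{3.1}
$$

The $g_k$ are independent, and each takes finitely many values. Since $\sum_i\|f_i(y)\|^2\le\|y\|^2/\lambda^2$, we have
$$
\operatorname{tr}Q_{k+1}\le\tfrac14\mathbb E\|g_k\|^2=\tfrac14\operatorname{tr}Q_k.
$$
Therefore $\mathbb E\|g_k\|^2=\operatorname{tr}Q_k\le4^{-k}n$. It follows that the series
$$
F_i:=\sum_{k\ge0}f_i(g_k)
$$
converges in $L^2$ and almost surely. Its sum lies in $K_i^\circ$, and $g=\sum_kg_k$.

For each $z$, the variable $\langle g,z\rangle$ is a series in independent random signs. This gives (1). Next, $q(z)^2=\sum_k\langle Q_kz,z\rangle$, which gives (2). By independence and (3.1),
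$$
\sum_i\operatorname{Var}\langle F_i,z\rangle
=\sum_k\sum_i\operatorname{Var}\langle f_i(g_k),z\rangle
\le\frac4{\lambda^2}\sum_k\langle Q_{k+1}z,z\rangle
\le\frac4{\lambda^2}q(z)^2,
$$
which is (3). Finally, $p_i\in K_i^\circ$ by convexity, $\sum_ip_i=\mathbb Eg=0$, and
$$
\sum_i\|p_i\|\le\lambda^{-1}\sum_k\mathbb E\|g_k\|\le2\sqrt n/\lambda.
$$
This proves (4). $\square$

**Theorem 3.1.** *Let $K_1,\dots,K_m$ be closed convex cones in $\mathbb R^n$ with intersection $\{0\}$. Suppose that $\lambda_N(K_1,\dots,K_m)\ge\lambda>0$, and let $0<\eta<1$. Then there is an invertible matrix $T$ such that*
$$
\lambda_N(TK_1,\dots,TK_m)\ge\mu_m-\eta
$$
*and*

$$
\kappa(T)\le\|T\|_{HS}\|T^{-1}\|\le\frac{18m}{\lambda^2\eta^2}\sqrt n.
\tag{3.2}
$$

*Proof.* We keep the notation of Lemma 3.1. Let $\Pi$ be the orthogonal projection of $L^2$ onto the subspace $\mathcal G:=\{\langle g,w\rangle\mid w\in\mathbb R^n\}$, and define Hilbert seminorms
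$$
b_i(z):=\|\Pi\langle F_i,z\rangle\|_{L^2}.
$$
We have $\sum_i\Pi\langle F_i,z\rangle=\langle g,z\rangle$, and $\Pi$ annihilates constants. Together with Lemma 3.1(3), these facts give

$$
\frac1mq(z)^2\le\sum_ib_i(z)^2\le\frac4{\lambda^2}q(z)^2.
\tag{3.3}
$$

We claim that, for every $\tau\ge1$,

$$
b_i(x)\le2\tau|\langle p_i,x\rangle|+\frac{q(x)}{\lambda\tau}\quad\text{for all }x\in K_i.
\tag{3.4}
$$

Indeed, $h:=-\langle F_i,x\rangle$ is nonnegative, with $\mathbb Eh=|\langle p_i,x\rangle|$ and $\operatorname{Var}h\le4\lambda^{-2}q(x)^2$. Let $\xi\in\mathcal G$ with $\mathbb E\xi^2=1$. Then $\operatorname{Var}(\xi^2)\le2$ by Lemma 3.1(1). Using $\xi\le\tau+\xi^2/(4\tau)$, we obtain
$$
\mathbb E(h\xi)\le\tau\,\mathbb Eh+\frac1{4\tau}\mathbb E(h\xi^2)
\le\tau\,\mathbb Eh+\frac1{4\tau}\Big(\mathbb Eh+\sqrt{2\operatorname{Var}h}\Big)
\le2\tau\,\mathbb Eh+\frac{q(x)}{\lambda\tau}.
$$
The supremum of the left side over all such $\xi$ is $b_i(x)$. This proves (3.4).

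Now put $\tau:=2\sqrt m/(\lambda\eta)$ and $R:=4\tau/\eta=8\sqrt m/(\lambda\eta^2)$. Define a Hilbert norm by

$$
|z|^2:=\sum_ib_i(z)^2+\frac{m-1}mR^2\sum_i\langle p_i,z\rangle^2,
\tag{3.5}
$$

and choose $T$ with $\|Tz\|=|z|$. By (3.3) and Lemma 3.1(2),

$$
\|z\|\le q(z)\le\sqrt m\,|z|,
\tag{3.6}
$$

so $\|T^{-1}\|\le\sqrt m$. By (3.3) and Lemma 3.1(2),(4),
$$
\|T\|_{HS}^2=\sum_j|e_j|^2\le\frac{4n}{\lambda^2}\Big(\frac43+R^2\Big)\le\frac{4n}{\lambda^2}\Big(\frac{9R}8\Big)^2,
$$
where the last inequality holds because $R\ge8$. This proves (3.2).

It remains to estimate the normality constant. If real numbers $a_1,\dots,a_m$ have sum $0$, then $a_i^2\le\frac{m-1}m\sum_ja_j^2$ for each $i$. Since $\sum_ip_i=0$, it follows from (3.5) that

$$
b_i(w)^2+R^2\langle p_i,w\rangle^2\le|w|^2\quad\text{for all }w\text{ and }i.
\tag{3.7}
$$

Let $|z|=1$. Let $x_i$ be the point of $K_i$ nearest to $z$ in the norm $|\cdot|$, and put
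$$
\delta:=\max_i|z-x_i|,\qquad r_i:=R\langle p_i,z\rangle.
$$
Since $K_i$ is a cone, $|x_i|\le1$. Hence $|\langle p_i,x_i\rangle|\le1/R$ by (3.7), and $q(x_i)\le\sqrt m$ by (3.6). Thus (3.4) gives $b_i(x_i)\le\eta$, so that
$$
b_i(z)\le b_i(z-x_i)+\eta.
$$
Also $r_i\le R\langle p_i,z-x_i\rangle$, because $p_i\in K_i^\circ$. Applying (3.7) with $w=z-x_i$, we get

$$
b_i(z)^2+(r_i)_+^2\le(\delta+\eta)^2.
\tag{3.8}
$$

The numbers $r_i$ have sum $0$, so at most $m-1$ of them are positive, and
$$
\sum_ir_i^2\le\sum_i(r_i)_+^2+\Big(\sum_i(r_i)_+\Big)^2\le m\sum_i(r_i)_+^2.
$$
Combining this with (3.5) and (3.8), we find that
$$
1=|z|^2\le\sum_i\big[b_i(z)^2+(r_i)_+^2\big]+(m-2)\sum_i(r_i)_+^2
\le\big[m+(m-2)(m-1)\big](\delta+\eta)^2.
$$
The last bracket equals $\mu_m^{-2}$. Hence $\delta\ge\mu_m-\eta$, and Lemma 2.1(1) finishes the proof. $\square$

*Remark 3.1.* (a) The Hilbert–Schmidt bound in (3.2) shows that the distortion is concentrated in few directions. If $C:=18m/(\lambda\eta)^2$ and $0<\theta<1$, then at most $\theta n$ singular values of $T$ exceed $C/\sqrt\theta$ times the smallest one.

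(b) The number $\mu_m$ cannot be replaced by a larger one, whatever distortion is allowed. Consider the $(2m-1)$-dimensional space
$$
X:=\Big\{(s,v)\in\mathbb R^m\times\mathbb R^m\ \Big|\ \sum_is(i)=0\Big\}
$$
and the cones $K_i:=\{(s,v)\in X\mid s(i)\le0,\ v(i)=0\}$, whose intersection is $\{0\}$. Fix any inner product on $X$. For each $i$ there are orthonormal vectors $a_i,a_i'$ and numbers $\alpha_i>0$, $\gamma_i>0$, $\beta_i$ such that, for $z=(s,v)$,
$$
v(i)=\gamma_i(a_i',z),\qquad s(i)=\alpha_i(a_i,z)+\beta_i(a_i',z).
$$
The squared distance from $z$ to $K_i$ is then $(a_i,z)_+^2+(a_i',z)^2$.

Choose $k$ with $\alpha_k$ minimal, and a sign $\omega$ with $\omega\beta_k\ge0$. Let $z$ be the point of $X$ with $s(i)=\alpha_i$ and $v(i)=0$ for $i\ne k$, and with $v(k)=\omega\gamma_k$. Then $(a_k,z)\le-(m-1)$ and $(a_k',z)=\omega$. So $z$ is at distance $1$ from every $K_i$, while $|z|^2\ge(m-1)^2+1$. Thus the normality constant is at most $\mu_m$.

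For a pair of opposite cones one can go beyond $\mu_2=1/\sqrt2$. The argument is a quantitative form of the familiar device of stretching along a strictly positive functional.

**Theorem 3.2.** *Let $K$ be a nonzero pointed closed convex cone in $H$ with $\nu(K)\ge\lambda>0$, and let $0<\mu<1$. Put $R:=\mu/\sqrt{1-\mu^2}$.*

(1) *If $\lambda>1/\sqrt2$, there is an isomorphism $T$ with $\nu(TK)\ge\mu$ and $\kappa(T)\le1+R/(2\lambda^2-1)$.*

(2) *If $\lambda\le1/\sqrt2$ and $H=\mathbb R^n$, there is an isomorphism $T$ with $\nu(TK)\ge\mu$ and $\kappa(T)\le1+R\sqrt{n+1}/\lambda$.*

*Proof.* Suppose that $p\in H$ satisfies $\langle p,x\rangle\ge\|x\|$ on $K$. The norm
$$
|z|^2:=\|z\|^2+R^2\langle p,z\rangle^2
$$
has distortion at most $1+R\|p\|$. The isometry $z\mapsto(z,R\langle p,z\rangle)$ of $(H,|\cdot|)$ into $H\times\mathbb R$ carries $K$ into a circular cone of half-angle $\arctan(1/R)$. By Lemma 2.1(3), the new normality constant is at least $\cos\arctan(1/R)=\mu$. So it suffices to find such a $p$ of small norm.

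In case (1), by (2.1) we may take $p=y/(2\lambda^2-1)$ for any unit vector $y\in K$.

In case (2), write $\lambda=(1+M^2)^{-1/2}$. Let $u$ be the point of least norm in the convex hull of the unit vectors of $K$. By Carathéodory's theorem, $u$ is a convex combination $\sum_{j=1}^{n+1}t_jx_j$ of such vectors. For every choice of signs, $z:=\sum_j\pm t_jx_j$ satisfies $u\pm z\in K$. Averaging the squared inequality of Lemma 2.2(1) over the signs gives
$$
\frac1{n+1}\le\sum_jt_j^2\le M^2\|u\|^2.
$$
The vector $p:=u/\|u\|^2$ satisfies $\langle p,x\rangle\ge\|x\|$ on $K$, and $\|p\|\le M\sqrt{n+1}\le\sqrt{n+1}/\lambda$. $\square$

*Remark 3.2.* The dimension plays no role when one of two cones is a subspace. Let $K$ be a nonzero closed convex cone and $V$ a nonzero closed subspace of $H$, with $K\cap V=\{0\}$ and $\lambda_N(K,V)\ge\lambda>0$. For $0<\eta<1$, let
$$
|z|^2:=\|P_{V^\perp}z\|^2+\eta^2\|P_Vz\|^2,
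$$
where $P_V$ and $P_{V^\perp}$ are the orthogonal projections. Then $|x|\ge d(x,V)\ge\lambda\|x\|$ on $K$. Hence $(x,y)\le(\eta/\lambda)|x||y|$ for $x\in K$ and $y\in V$. So distortion $1/\eta$ yields a normality constant whose square is at least $(1-\eta/\lambda)/2$.

## 4. THE COST OF INCREASING THE NORMALITY CONSTANT

We now show that the factor $\sqrt n$ in Theorems 3.1 and 3.2(2) is necessary. The cones we use are built from $n$ wedges. The axes of the wedges are close to one orthonormal basis, and the wedges open along a second one. A quadratic form has the same trace in both bases, so it can hardly narrow all the wedges at once. An extra coordinate keeps the cone pointed.

**Definition 4.1.** For an orthogonal $n\times n$ matrix $O$ and numbers $M\ge1$ and $\beta>0$, let
$$
K(O,M,\beta):=\big\{(t+MOs,\ \beta\|t\|_1)\ \big|\ s,t\in\mathbb R^n,\ |s(j)|\le t(j)\text{ for all }j\big\}\subset\mathbb R^{n+1}.
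$$

This is the pointed polyhedral cone generated by the $2n$ vectors $u_j\pm z_j$, where
$$
u_j:=(e_j,\beta),\qquad z_j:=(MOe_j,0).
$$
If $x$ and $x'$ are its elements with parameters $(t,s)$ and $(t',s')$, then

$$
\langle x,x'\rangle=\langle t,t'\rangle+M^2\langle s,s'\rangle+\beta^2\|t\|_1\|t'\|_1+M\langle t,Os'\rangle+M\langle t',Os\rangle.
\tag{4.1}
$$

**Lemma 4.1.** *Let $1\le\sigma<M$. Every Hilbert norm on $\mathbb R^{n+1}$ in which $K(O,M,\beta)$ is $\sigma$-narrow has distortion at least $(M/\sigma-1)/\beta$.*

*Proof.* Scale the norm so that $\|w\|\le|w|\le D\|w\|$, where $D$ is its distortion. Since $O$ is orthogonal,
$$
S^2:=\sum_j|(e_j,0)|^2=\sum_j|(Oe_j,0)|^2\ge n.
$$
By Lemma 2.2(1), $|z_j|\le\sigma|u_j|$ for each $j$. Therefore
$$
MS=\Big(\sum_j|z_j|^2\Big)^{1/2}\le\sigma\Big(\sum_j|u_j|^2\Big)^{1/2}\le\sigma\big(S+\beta D\sqrt n\big).
$$
Since $S\ge\sqrt n$, the assertion follows. $\square$

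To use Lemma 4.1, we need a small $\beta$ for which the last two terms of (4.1) are still harmless. The next lemma is a standard Kashin-type estimate (cf. [12, 14]). We include its short proof.

**Lemma 4.2.** *For every $0<\varepsilon<1$ there is $L>0$ with the following property. For every $n$ there is an orthogonal $n\times n$ matrix $O$ such that*

$$
|\langle t,Os\rangle|\le\varepsilon[t][s]\quad\text{for all }s,t\in\mathbb R^n,
\quad\text{where }[t]^2:=\|t\|^2+\frac{L^2}n\|t\|_1^2.
\tag{4.2}
$$

*Proof.* Choose $0<\delta<1$ so small that $\gamma:=4\delta\log(9e/\delta)$ is at most $\varepsilon^2/144$. Put $L:=3/(\varepsilon\sqrt\delta)$. Then

$$
\|t\|_1/\sqrt{\delta n}\le(\varepsilon/3)[t].
\tag{4.3}
$$

If $n<1/\delta$, then (4.3) gives $\|t\|\le(\varepsilon/3)[t]$, and any $O$ will do. So let $n\ge1/\delta$, and put $k:=\lceil\delta n\rceil\le2\delta n$.

In the unit sphere of each $k$-dimensional coordinate subspace, choose a $\frac14$-net with at most $9^k$ points. Altogether these nets contain at most $(9en/k)^k\le e^{\gamma n/2}$ points. Let $O$ be a Haar-distributed orthogonal matrix. For fixed unit vectors $s,t$, the spherical cap estimate [3, Lemma 2.2] gives
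$$
\mathbb P\big(|\langle t,Os\rangle|>\varepsilon/6\big)\le2e^{-n\varepsilon^2/72}\le2e^{-2\gamma n}.
$$
Since $2e^{-\gamma n}<1$, some $O$ satisfies $|\langle t,Os\rangle|\le\varepsilon/6$ for all pairs of net points. If a $k\times k$ submatrix of this $O$ has norm $a$, approximation by net points gives $a\le\varepsilon/6+a/4+a/4$. Thus all such submatrices have norm at most $\varepsilon/3$.

Write $t=t_1+t_2$, where $t_1$ retains the $k$ coordinates of $t$ that are largest in modulus. Split $s=s_1+s_2$ in the same way. The coordinates of $t_2$ are bounded by $\|t\|_1/k$. Hence $\|t_2\|\le\|t\|_1/\sqrt k\le(\varepsilon/3)[t]$ by (4.3), and likewise for $s_2$. So each of the three terms in
$$
\langle t,Os\rangle=\langle t_1,Os_1\rangle+\langle t_1,Os_2\rangle+\langle t_2,Os\rangle
$$
has modulus at most $(\varepsilon/3)[t][s]$. $\square$

**Theorem 4.1.** *Let $0<\lambda\le1/\sqrt2$ and $\lambda<\mu<1$. There is $c=c(\lambda,\mu)>0$ such that every $\mathbb R^n$ contains a nonzero pointed polyhedral cone $K$ with $\nu(K)\ge\lambda$ for which*
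$$
\nu(TK)\ge\mu\quad\text{implies}\quad\kappa(T)\ge c\sqrt n.
$$

*Proof.* Suppose first that $\mu>1/\sqrt2$, and take $K=\mathbb R^n_+$. Then $\nu(K)\ge1/\sqrt2$. Let $\nu(TK)\ge\mu$, and scale $|w|=\|Tw\|$ so that $\|w\|\le|w|\le\kappa(T)\|w\|$. By (2.1), $(e_i,e_j)\ge2\mu^2-1$ for all $i,j$. Hence

$$
\kappa(T)^2n\ge|e_1+\dots+e_n|^2\ge(2\mu^2-1)n^2.
\tag{4.4}
$$

Now suppose that $\mu\le1/\sqrt2$. Write $\mu=(1+\sigma^2)^{-1/2}$ and $\lambda=(1+M_0^2)^{-1/2}$, so that $1\le\sigma<M_0$. Choose $M$ with $\sigma<M<M_0$. Then choose $\varepsilon>0$ so small that $\zeta:=2M\varepsilon$ satisfies

$$
\zeta<1\quad\text{and}\quad\frac{\rho(M)+\zeta}{1-\zeta}\le\rho(M_0).
\tag{4.5}
$$

The case of dimension one is trivial, so we work in $\mathbb R^{n+1}$ with $n\ge1$. Take $L$ and $O$ from Lemma 4.2, and put
$$
\beta:=L/\sqrt n,\qquad K:=K(O,M,\beta).
$$

For $x\in K$ with parameters $(t,s)$, let $\tilde x:=(t,Ms,\beta\|t\|_1)\in\mathbb R^{2n+1}$. These vectors lie in the orthogonal sum of $n$ copies of $W_M$ and a ray. That sum is $M$-narrow by Lemma 2.2(2). Moreover, $[s]\le[t]\le\|\tilde x\|$. By (4.1) and (4.2),
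$$
|\langle x,x'\rangle-\langle\tilde x,\tilde x'\rangle|\le\zeta\|\tilde x\|\|\tilde x'\|\quad\text{for all }x,x'\in K.
$$
Taking $x'=x$ gives $\|x\|^2\ge(1-\zeta)\|\tilde x\|^2$. Consequently, by (4.5),
$$
\langle x,x'\rangle\ge-(\rho(M)+\zeta)\|\tilde x\|\|\tilde x'\|\ge-\rho(M_0)\|x\|\|x'\|.
$$
Thus $\nu(K)\ge\lambda$.

If $\nu(TK)\ge\mu$, then $TK$ is $\sigma$-narrow, and Lemma 4.1 gives
$$
\kappa(T)\ge\frac{M/\sigma-1}L\sqrt n.
$$
Since $M$, $\sigma$, and $L$ depend only on $\lambda$ and $\mu$, the theorem follows. $\square$

To put the upper and lower bounds side by side, we give the worst-case distortion a name.

**Definition 4.2.** Let $0<\lambda<\mu<1$. The **cost** $D_{m,n}(\lambda,\mu)$ is the supremum of
$$
\inf\{\kappa(T)\mid\lambda_N(TK_1,\dots,TK_m)\ge\mu\}
$$
over all closed convex cones $K_1,\dots,K_m$ in $\mathbb R^n$ with intersection $\{0\}$ and $\lambda_N(K_1,\dots,K_m)\ge\lambda$. Here $\inf\emptyset=\infty$. The same supremum over pairs $\{K,-K\}$, with $K$ nonzero and pointed, is denoted by $D_n^{\pm}(\lambda,\mu)$.

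**Theorem 4.2.** *Fix $m\ge2$ and $0<\lambda<\mu<1$. Below, $c$ and $C$ denote positive constants that depend only on $m$, $\lambda$, and $\mu$.*

(1) *If $\mu<\mu_m$, then $c\sqrt n\le D_{m,n}(\lambda,\mu)\le C\sqrt n$ for all $n$.*

(2) *If $\lambda<\mu_m<\mu$, then $D_{m,n}(\lambda,\mu)=\infty$ for all $n\ge2m-1$.*

(3) *If $\lambda\le1/\sqrt2$, then $c\sqrt n\le D_n^\pm(\lambda,\mu)\le C\sqrt n$ for all $n$.*

(4) *If $\lambda>1/\sqrt2$, then $D_n^\pm(\lambda,\mu)\le C$ for all $n$.*

*Proof.* Statements (3) and (4) follow from Theorems 3.2 and 4.1.

The upper bound in (1) is Theorem 3.1 with $\eta=\mu_m-\mu$. For the lower bound, note that $\mu_m\le1/\sqrt2$, and apply Theorem 4.1 to the collection $\{K,-K,\mathbb R^n,\dots,\mathbb R^n\}$.

For (2), take the cones of Remark 3.1(b). Their normality constant is positive by compactness. By Theorem 3.1, we may identify $X$ with $\mathbb R^{2m-1}$ in such a way that this constant is at least $\lambda$. By Lemma 2.1(1), it remains at least $\lambda$ when the cones are regarded as subsets of $\mathbb R^n$. Restricting any inner product on $\mathbb R^n$ to $X$ shows that the constant can never exceed $\mu_m$. $\square$

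*Remark 4.1.* We have not determined the best dependence of $c$ and $C$ on the parameters, nor the behavior of $D_{m,n}$ at the endpoint $\mu=\mu_m$. Our upper bounds use the hypothesis that the intersection is $\{0\}$, and we make no claim about other intersections.

## 5. RIGID CONES, MONOTONE NORMS, AND ALTERNATING PROJECTIONS

In this section $H$ is infinite dimensional. Since the cost of an improvement grows with the dimension, we can form cones that admit no improvement at all. Hadamard matrices suffice for this purpose. They give only the order $n^{1/4}$ in each block, but they are explicit, and they make the cone exactly $M$-narrow.

**Definition 5.1.** For a nonzero pointed closed convex cone $K$ in $H$, let
$$
\nu^*(K):=\sup\{\nu(TK)\mid T\text{ is an isomorphism of }H\}.
$$
We call $K$ **rigid** if $\nu^*(K)=\nu(K)$.

**Theorem 5.1.** *Let $H$ be infinite dimensional, and let $0<\lambda\le1/\sqrt2$. Then $H$ contains a rigid, pointed, generating, closed convex cone $K$ with $\nu(K)=\lambda$.*

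*Proof.* Write $\lambda=(1+M^2)^{-1/2}$ with $M\ge1$, and regard $\ell_2$ as a subspace of $H$.

If $M=1$, use Lemma 2.2(3) to enlarge the positive cone of $\ell_2$ to a closed generating $1$-narrow cone $K$ in $H$. If $\nu(TK)=\mu>1/\sqrt2$ for some $T$, then (4.4) holds for every $n$, which is impossible. Hence $\nu^*(K)=\nu(K)=1/\sqrt2$.

Let $M>1$. For $n=2,4,8,\dots$, let $O_n$ be an orthogonal matrix with entries $\pm n^{-1/2}$, for instance the normalized Walsh–Hadamard matrix. Put
$$
\beta_n:=\sqrt{2M}\,n^{-1/4},\qquad K^{(n)}:=K(O_n,M,\beta_n).
$$
In (4.1) we now have $|\langle t,O_ns'\rangle|\le n^{-1/2}\|t\|_1\|t'\|_1$, and the same bound holds for $|\langle t',O_ns\rangle|$. So the last three terms of (4.1) have a nonnegative sum. Writing $\hat x:=(t,Ms)$, we obtain
$$
\langle x,x'\rangle\ge\langle\hat x,\hat x'\rangle\quad\text{and}\quad\|x\|\ge\|\hat x\|\quad\text{for all }x,x'\in K^{(n)}.
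$$
The vectors $\hat x$ lie in the orthogonal sum of $n$ copies of $W_M$. Therefore
$$
\langle x,x'\rangle\ge-\rho(M)\|\hat x\|\|\hat x'\|\ge-\rho(M)\|x\|\|x'\|,
$$
and $K^{(n)}$ is $M$-narrow.

By Lemma 2.2(2), the orthogonal sum of the cones $K^{(n)}$ is an $M$-narrow cone in $\ell_2$. By Lemma 2.2(3), it lies in a closed generating $M$-narrow cone $K\subset H$. In particular, $\nu(K)\ge\lambda$.

Suppose that $\nu(TK)>\lambda$ for some isomorphism $T$. Then $TK$ is $\sigma$-narrow for some $\sigma$ with $1\le\sigma<M$. Apply Lemma 4.1 to the restriction of the norm $\|T\cdot\|$ to the block containing $K^{(n)}$. This gives
$$
\kappa(T)\ge\frac{M/\sigma-1}{\sqrt{2M}}\,n^{1/4}\quad\text{for }n=2,4,8,\dots,
$$
a contradiction. Hence $\nu^*(K)=\nu(K)=\lambda$. $\square$

The range of $\lambda$ in Theorem 5.1 cannot be enlarged, apart from the trivial values $0$ and $1$.

**Corollary 5.1.** *Let $H$ be infinite dimensional. As $K$ ranges over the nonzero pointed closed convex cones in $H$, the number $\nu^*(K)$ ranges over exactly $[0,1/\sqrt2]\cup\{1\}$.*

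*Proof.* If $\nu^*(K)>1/\sqrt2$, then $\nu^*(K)=1$ by Theorem 3.2(1). The value $1$ is attained by a ray, and the values in $(0,1/\sqrt2]$ are attained by Theorem 5.1. The orthogonal sum of $W_1,W_2,\dots$ is pointed and has $\nu=0$. It also has $\nu^*=0$, since $\nu(TK)\le\kappa(T)\nu(K)$ by Lemma 2.1(1). $\square$

We turn to two applications. By Theorem 5.1 and Lemma 2.1(3), for every $0<\rho<1$ there is a pointed generating closed convex cone $K_\rho$ in $H$ such that

$$
c(K_\rho,-K_\rho)=\rho\quad\text{and}\quad c(TK_\rho,-TK_\rho)\ge\rho\quad\text{for every isomorphism }T.
\tag{5.1}
$$

The first application concerns Krein's constant.

**Corollary 5.2.** *Let $H$ be infinite dimensional, and let $N>1$. There is a generating closed convex cone $K$ in $H$ such that*

$$
\|x\|\le N\|x+y\|\quad\text{for all }x,y\in K,
\tag{5.2}
$$

*and no equivalent Hilbert norm satisfies (5.2) with a smaller constant. In particular, the normal cone $K$ has no equivalent monotone Hilbert norm.*

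*Proof.* Take $K=K_\rho$ with $1-\rho^2=N^{-2}$. For $x,y\in K$,
$$
\|x+y\|^2\ge\|x\|^2-2\rho\|x\|\|y\|+\|y\|^2\ge(1-\rho^2)\|x\|^2,
$$
which is (5.2).

Let $|\cdot|$ be an equivalent Hilbert norm, and let $0<r<\rho$. By (5.1), there are $x,y\in K$ with $|x|=|y|=1$ and $(x,y)\le-r$. Then $|x+ry|^2\le1-r^2$. So the constant in (5.2) for this norm is at least $(1-r^2)^{-1/2}$. Now let $r\to\rho$. $\square$

*Remark 5.1.* The obstruction is peculiar to Hilbert norms. If $\nu(K)>0$, then
$$
z\mapsto\max\{d(z,K),d(z,-K)\}
$$
is a norm that lies between $\nu(K)\|z\|$ and $\|z\|$. It is monotone, because on $K$ it equals $d(\cdot,-K)$, which does not decrease when an element of $K$ is added. This is the classical renorming mentioned in the Introduction.

The second application concerns alternating projections. Two closed subspaces that have the normal property and intersection $\{0\}$ become orthogonal in a suitable equivalent inner product. The method then terminates after one cycle. For cones there may be no gain at all. The identity (5.3) below is the conic analogue of the formula of Kayalar and Weinert [13] for subspaces.

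**Corollary 5.3.** *Let $H$ be infinite dimensional, let $0<\rho<1$, and let $K=K_\rho$. Let $|\cdot|$ be any equivalent Hilbert norm, and let $P_+$ and $P_-$ be the metric projections onto $K$ and $-K$ in this norm. Then, for every $k\ge1$,*
$$
\sup\big\{|(P_+P_-)^kx|\ \big|\ x\in K,\ |x|\le1\big\}\ge\rho^{2k}.
$$
*Equality holds for the original norm.*

*Proof.* Let $c:=c(K,-K)$, computed in the norm $|\cdot|$. By (5.1), $c\geq\rho>0$, with equality for the original norm. So it suffices to show that

$$
\sup\big\{|(P_+P_-)^kx|\ \big|\ x\in K,\ |x|\le1\big\}=c^{2k}.
\tag{5.3}
$$

For $x\in K$ we have $|P_-x|^2=(x,P_-x)\le c|x||P_-x|$. Hence $|P_-x|\le c|x|$. Similarly, $|P_+y|\le c|y|$ for $y\in-K$. So the supremum is at most $c^{2k}$.

Conversely, choose unit vectors $x_j\in K$ and $y_j\in-K$ with $(x_j,y_j)\to c$. Since $cy_j\in-K$, the characterization of the metric projection gives
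$$
|P_-x_j-cy_j|^2\le|x_j-cy_j|^2-|x_j-P_-x_j|^2\le|x_j-cy_j|^2-(1-c^2),
$$
and the right side tends to $0$. In the same way, $P_+y_j-cx_j\to0$. Both projections are nonexpansive and positively homogeneous. Therefore $(P_+P_-)^kx_j-c^{2k}x_j\to0$, which proves (5.3). $\square$
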